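\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Sh}{\widehat{\bf \Sigma}}
\newcommand{\Sg}{{\bf \Sigma}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MC}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Positive definiteness of banded covariance matrix estimators
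for $m$-dependent stationary data:\\ sharp threshold, limit laws and the cost of repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when a banded sample covariance matrix fails to be positive definite (PD), by how much it fails, and what it costs to repair it. The data are $n$ independent copies of $p$ consecutive terms of a stationary, $m$-dependent, sub-Gaussian sequence. The banding weights are fixed, the symbol of the expected estimator has non-degenerate minima, and a certain long-run variance is positive. If $p\gg n^{1/3}$ and $\log p=o(n)$, the smallest eigenvalue falls below the minimum of the symbol by an amount of order $\{n^{-1}\log(p/n^{1/3})\}^{2/3}$. We identify this amount to first order, which gives a sharp threshold for PDness. If moreover the only minimum is at frequency $0$ or $\pi$ and $\log p=n^{o(1)}$, we couple the bottom of the spectrum with that of a Schr\"odinger operator with white noise potential, and obtain a Gumbel law and the limiting eigenvalue counts. For an unbiased estimator and a spectral density that touches zero, we settle a comparison raised by Choi, Lim, Roy and Park. With a small eigenvalue cut-point, the scaled Frobenius distances to the PD matrices, to the PD matrices with the same support, and to the PD linear shrinkages have orders $n^{-5/6}$, $n^{-2/3}$ and $\{n^{-1}\log(p/n^{1/3})\}^{2/3}$. In this setting linear shrinkage keeps the Frobenius rate of the initial estimator if and only if $\log p=O(n^{1/4})$. An optimization-free local modification keeps it throughout.
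\end{abstract}

\section{Introduction}\label{sec:intro}

Banding, tapering and thresholding are the standard ways to estimate a large covariance matrix \citep{BL08a,BL08b,CZZ10}. They act on one entry at a time, and the result need not be positive definite (PD). One remedy is to build PDness into a penalized optimization problem \citep{Rothman12,Xue12,Liu14}. \citet{Choi16} proposed a simpler one. Their fixed support PD (FSPD) estimator shrinks a given estimator $\Sh$ linearly toward a multiple of the identity until its smallest eigenvalue $\gh_1$ reaches a cut-point $\epsilon$.

The FSPD estimator moves $\Sh$ by exactly $(\epsilon-\gh_1)_+$ in spectral norm, so its performance depends on how negative $\gh_1$ is. The usual bound is Weyl's inequality $\gh_1\ge\gamma_1(\Sg)-\|\Sh-\Sg\|_2$. It suffices in spectral norm, but it leaves two questions of \citet{Choi16} open. First, their Frobenius-norm guarantee assumes a bound on the error of $\gh_1$, and the range in which the guarantee holds was not determined. Second, they introduce the nested classes
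\begin{align*}
\MC S_0&=\{\Sg^*:\ \Sg^*\mbox{ is symmetric},\ \gamma_1(\Sg^*)\ge\epsilon\},\\
\MC S_1&=\{\Sg^*\in\MC S_0:\ \sigma^*_{ij}=0\mbox{ whenever }i\ne j\mbox{ and }\widehat\sigma_{ij}=0\},\\
\MC S_2&=\{\Sg^*\in\MC S_0:\ \Sg^*=\alpha\Sh+(1-\alpha)\mu\bI,\ \alpha\in[0,1],\ \mu\in\mathbb R\},
\end{align*}
and ask how the distances
\begin{equation}\label{eq:dist}
\Delta_k=\inf_{\Sg^*\in\MC S_k}\|\Sg^*-\Sh\|_{\rm F},\qquad k=0,1,2,
\end{equation}
compare. (They require equal supports in $\MC S_1$. Our bounds hold under either convention.) For their linearly tapered Toeplitz example, numerical experiments revealed no pattern.

We answer both questions for banding estimators by describing the bottom of the spectrum of $\Sh$. The data are stationary, $m$-dependent and sub-Gaussian, the weights are fixed, and two non-degeneracy conditions are imposed in Section~\ref{sec:model}. Write $g$ for the symbol of the Toeplitz matrix $\EE\Sh$, and let $\MC L=\log(p/n^{1/3})$. Unless stated otherwise, $\MC L\to\infty$ and $\log p=o(n)$.

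First, Weyl's inequality has the wrong exponent. The spectral-norm error is of order $(\log p/n)^{1/2}$, whereas $\min g-\gh_1$ is of order $(\MC L/n)^{2/3}$. Theorem~\ref{thm:edge} gives this gap to first order. When $g$ has its only minimum at $0$ or $\pi$, it reads
\[
\gh_1=\min g-(1+o_p(1))\left(\frac{3\tau^2\MC L}{8\sqrt a\,n}\right)^{2/3},
\]
where $2a$ is the curvature of $g$ at the minimum and $\tau^2$ is a long-run variance. If $\min g=0$, the transition to PDness occurs at $n\asymp p^3$.

Second, suppose that $\Sh$ is unbiased, that the spectral density touches zero, and that $\epsilon\le n^{-2/3}$. Then the three distances have different orders (Theorem~\ref{thm:dist}):
\[
\Delta_0\asymp_p n^{-5/6},\qquad \Delta_1\asymp_p n^{-2/3},\qquad \Delta_2\asymp_p(\MC L/n)^{2/3}.
\]
As a consequence, FSPD is free of cost to first order when $\log p=o(n^{1/4})$, while every PD linear shrinkage loses the Frobenius rate when $\log p\gg n^{1/4}$. A local version of FSPD attains the order of $\Delta_1$ and is free of cost in the whole range (Theorem~\ref{thm:risk}).

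Third, for a single minimum at $0$ or $\pi$, $p\gtrsim n^{1/3}$ and $\log p=n^{o(1)}$, the low eigenvalues of $\Sh$ can be coupled with those of $-d^2/dx^2+\mbox{white noise}$ (Theorem~\ref{thm:couple}). The limit laws depend on the distribution of the data only through $a$ and $\tau$.

Section~\ref{sec:previous} sets up the model and reviews related work. Section~\ref{sec:edge} treats the smallest eigenvalue, and Section~\ref{sec:cost} the cost of PD modification. The limit laws are in Section~\ref{sec:limit}. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:concluding} lists what remains open.

\medskip
{\bf Notations:} The eigenvalues of a symmetric matrix are $\gamma_1(\bA)\le\gamma_2(\bA)\le\cdots$, and $\gh_i=\gamma_i(\Sh)$. We write $\|\bA\|_2$ for the spectral norm, $\|\bA\|_\HS^2=\tr(\bA^\top\bA)$, and $\|\bA\|_{\rm F}=\|\bA\|_\HS/\sqrt p$. The principal submatrix on an integer interval $I$ is $\bA_I$, and $\bA+\delta$ means $\bA+\delta\bI$. For a sequence $u$, the $\ell^2$, $\ell^4$ and $\ell^\infty$ norms are $|u|$, $|u|_4$ and $|u|_\infty$, and $(\nabla u)_j=u_{j+1}-u_j$. The sub-exponential norm is $\|\cdot\|_{\psi_1}$. We write $X_n\asymp_p a_n$ if $X_n/a_n$ and $a_n/X_n$ are both $O_p(1)$. The positive constants $c,C$ depend only on the quantities held fixed in Section~\ref{sec:model}. Limits are taken as $n\to\infty$.

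\section{Banding estimators and PDness}\label{sec:previous}

\subsection{The model}\label{sec:model}

Let $(x_j)_{j\in\mathbb Z}$ be a centered, strictly stationary sequence with autocovariances $\sigma_h$ and spectral density $f(\theta)=\sum_h\sigma_he^{\ii h\theta}$. Let $\Sg=[\sigma_{i-j}]_{1\le i,j\le p}$. From $n$ independent copies we form $s_{ij}=n^{-1}\sum_{t=1}^nx_{ti}x_{tj}$ and
\[
\Sh=\big[w_{i-j}s_{ij}\big]_{1\le i,j\le p},
\]
with real weights $w_h=w_{-h}$. This covers banding and tapering. For a fixed law satisfying (B1) below, $p\to\infty$ and $\log p=o(n)$, it also covers hard thresholding at a large multiple of $(\log p/n)^{1/2}$. Indeed, by Bernstein's inequality that estimator equals $\Sh$ with $w_h=I(\sigma_h\ne0)$, with probability tending to one.

The symbol of $\EE\Sh$ is $g(\theta)=\sum_hw_h\sigma_he^{\ii h\theta}$. Put $g_0=\min g$ and $q=g-g_0$. On all of $\mathbb Z$, let $\bT$ be the Toeplitz matrix with symbol $q$, and define
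\[
Y_{ij}=w_{i-j}(x_ix_j-\sigma_{i-j}),\qquad E_{ij}=w_{i-j}(s_{ij}-\sigma_{i-j}),\qquad \bH=\bT+\bE .
\]
Thus $\bE$ is the average of $n$ independent copies of $\bY$, and $\Sh=g_0+\bH_{[1,p]}$. The following conditions are in force throughout.

\begin{itemize}
\item[{\bf (B1)}] The sequence is $m$-dependent, $\EE\exp(x_0^2/K)\le2$, and $w_h=0$ for $|h|>m$.
\item[{\bf (B2)}] $q''>0$ at every zero of $q$.
\item[{\bf (B3)}] For some zero $\theta_0$ of $q$, the sequence $V_j=\sum_hY_{j,j+h}\cos(h\theta_0)$ has long-run variance $\tau^2=\sum_j{\rm Cov}(V_0,V_j)\ge\tau_0^2>0$.
\end{itemize}
We set $a=q''(\theta_0)/2$. The quantities $m,K,w,q,\theta_0,\tau_0$ are fixed. Subject to this, the law of the data, and so $g_0$ and $\tau$, may change with $n$. For Gaussian data,
\[
\tau^2=\frac1\pi\int_{-\pi}^{\pi}f(\theta)^2\Big\{\sum_hw_h\cos(h\theta_0)e^{\ii h\theta}\Big\}^2d\theta ,
\]
which is positive whenever $w_0\neq0$. Three further conditions are used only where stated.
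\begin{itemize}
\item[{\bf (H)}] (High dimension) $p/n^{1/3}\to\infty$ and $\log p=o(n)$.
\item[{\bf (S)}] (Single minimum) $\theta_0\in\{0,\pi\}$ is the only zero of $q$ modulo $2\pi$.
\item[{\bf (U)}] (Unbiased and singular) $w_h\sigma_h=\sigma_h$ for all $h$, and $\min f=0$.
\end{itemize}
Under (S) we may take $\theta_0=0$ in proofs. Replacing $w_h$ by $(-1)^hw_h$ conjugates $\Sh$ by a diagonal matrix of signs and leaves $a$ and $\tau$ unchanged.

\subsection{Related work}

The finite-sample PDness of banding estimators is usually deduced from a spectral-norm bound; see \citet{BL08b} and \citet{BBX16}. \citet{GR12} and \citet{DP26} study when entrywise operations preserve PDness for all inputs. \citet{AZ08} prove a central limit theorem for linear spectral statistics of banded sample covariance matrices, which does not concern the extreme eigenvalues. We are not aware of an earlier first-order result or limit law for $\gh_1$ in the present setting.

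Our methods come from the theory of random Schr\"odinger operators. The exponent $2/3$ is the known weak-disorder scaling at a band edge of the one-dimensional Anderson model \citep{DG84,SS07}. The variational problem of Section~\ref{sec:var} is a form of the optimal fluctuation method of \citet{HL66}, and \citet{Chen14} treats the continuum white-noise counterpart rigorously. Lemma~\ref{lem:ims} is the IMS localization formula \citep{CFKS87}. Comparing a random band matrix with a differential operator through quadratic forms follows \citet{RRV11}. The facts about the limiting operator are quoted in Section~\ref{sec:limit}. Our contribution is to carry out the reduction for covariance estimators, whose noise is dependent, non-Gaussian and spread over several diagonals, and to determine the distances \eqref{eq:dist}.

\section{The smallest eigenvalue}\label{sec:edge}

The negative eigenvalues of $\bH$ come from short stretches of indices on which the noise is unusually negative. We cut $\{1,\ldots,p\}$ into windows, find the probability of such a fluctuation in one window, and count the windows.

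\subsection{Three inequalities}

\begin{lemma}\label{lem:green}
For $\delta>0$, a finitely supported complex sequence $u$, and a finite interval $I\ni j$,
\begin{gather*}
|u|_\infty^2\le C\delta^{-1/2}\ip{u}{(\bT+\delta)u},\qquad
|u|_4^4\le C\delta^{-3/2}\ip{u}{(\bT+\delta)u}^2,\\
[(\bT_I+\delta)^{-1}]_{jj}\le C\delta^{-1/2}.
\end{gather*}
\end{lemma}
\begin{proof}
By (B2), $\int(q+\delta)^{-1}d\theta\le C\delta^{-1/2}$. Fourier inversion and the Cauchy--Schwarz inequality give the first bound. The second follows from $|u|_4^4\le|u|_\infty^2|u|^2$ and $\bT\succeq0$. The third follows from $[\bA^{-1}]_{jj}=\sup_uu_j^2/\ip{u}{\bA u}$.
\end{proof}

For an integer $r\ge1$ and $k\in\mathbb Z$, let
\[
\phi_k(j)=\cos\Big\{\frac\pi2\Big(\frac jr-k\Big)\Big\}\,I(|j-kr|<r),\qquad I_k=\{j:|j-kr|<r\}.
\]
Then $\sum_k\phi_k^2=1$. We identify $\phi_k$ with a diagonal matrix. For $p\times p$ matrices, $I_k$ is intersected with $[1,p]$ and empty windows are dropped.

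\begin{lemma}[Localization]\label{lem:ims}
A symmetric band matrix $\bM$ satisfies $\bM=\sum_k\phi_k\bM\phi_k+{\bf R}$, where $|R_{ij}|\le\pi^2(i-j)^2|M_{ij}|/(8r^2)$. In particular,
\[
\pm{\bf R}\preceq{\rm diag}(\rho_j),\qquad \rho_j=\rho_j(\bM):=\frac{\pi^2}{8r^2}\sum_i(i-j)^2|M_{ij}| .
\]
\end{lemma}
\begin{proof}
We have $R_{ij}=\frac12M_{ij}\sum_k\{\phi_k(i)-\phi_k(j)\}^2$, and the curve $x\mapsto(\phi_k(x))_k$ has speed $\pi/(2r)$. The last claim is diagonal dominance.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $z_{ij}$ be finitely many deterministic vectors in a Hilbert space, and let $b^2\ge\sum_{|i-j|\le m}\|z_{ij}\|^2$. For all $n\ge1$ and $t>0$,
\[
\PP\Big(\Big\|\sum_{i,j}E_{ij}z_{ij}\Big\|\ge t\Big)\le C\exp\Big\{-c\min\Big(\frac{nt^2}{b^2},\frac{nt}{b}\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
Group the pairs by $j-i$ and by $i$ modulo $2m+1$. There are boundedly many groups, and within a group the $Y_{ij}$ are independent with bounded $\psi_1$ norms. We use Bernstein's inequality in Hilbert space \citep[Theorem 3.3]{Pinelis94}: if independent centered $Z_l$ satisfy $\sum_l\EE\|Z_l\|^s\le s!B^2\Gamma^{s-2}/2$ for all integers $s\ge2$, then $\PP(\|\sum_lZ_l\|\ge t)\le2\exp\{-t^2/(2B^2+2\Gamma t)\}$. It applies to each group, over all $n$ observations, with $B^2=Cb^2/n$ and $\Gamma=Cb/n$.
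\end{proof}

We record three consequences. Taking $n=1$ gives
\begin{equation}\label{eq:psi}
\|\ip{u}{\bY u}\|_{\psi_1}\le C|u|_4^2 .
\end{equation}
If $\log p=o(n)$, the event $\MC E=\{\max_{1\le i,j\le p}|E_{ij}|\le1\}$ has probability tending to one. Finally, put
\begin{equation}\label{eq:X}
\bX=(\bT_I+\delta)^{-1/2}\,\bE_I\,(\bT_I+\delta)^{-1/2}.
\end{equation}
By Lemma~\ref{lem:green}, Lemma~\ref{lem:bern} applies to $\|\bX\|_\HS$ with $b^2=C|I|/\delta$. Note that $\gamma_1(\bH_I)\le-\delta$ implies $\|\bX\|_2\ge1$.

\subsection{The most likely fluctuation}\label{sec:var}

Let $v(u)=\var\ip{u}{\bY u}$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(\delta)=\sup_u\frac{v(u)}{\ip{u}{(\bT+\delta)u}^2},
\end{equation}
where $u$ ranges over non-zero, finitely supported real sequences. Complex sequences give the same supremum, because both quadratic forms split over the real and imaginary parts of $u$ and standard deviations obey the triangle inequality.

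If $\bM$ is real symmetric and $u_j=e^{\ii\theta_0j}y_j$ with $y$ real, then
\begin{equation}\label{eq:ident}
\ip{u}{\bM u}=\sum_{j,h}\Big\{y_j^2-\frac12(y_{j+h}-y_j)^2\Big\}M_{j,j+h}\cos(h\theta_0).
\end{equation}
Take $\bM=\bY$. The first part is $\sum_jy_j^2V_j$, with variance $\tau^2|y|_4^4+O(|\nabla(y^2)|^2)$ because $(V_j)$ is stationary and finitely dependent. The second part has standard deviation $O(|\nabla y|_4^2)$. Hence
\begin{equation}\label{eq:v}
\sqrt{v(u)}=\tau|y|_4^2+O\big(|\nabla(y^2)|+|\nabla y|_4^2\big).
\end{equation}
Now let $y_j=\varphi(j/r)$ for a smooth, compactly supported $\varphi$. As $r\to\infty$, \eqref{eq:ident} with $\bM=\bT$ and \eqref{eq:v} give
\begin{equation}\label{eq:test}
|u|^2\sim r\int\varphi^2,\qquad \ip{u}{\bT u}\sim\frac ar\int\varphi'^2,\qquad v(u)\sim\tau^2r\int\varphi^4 .
\end{equation}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is continuous and non-increasing, and the following hold for small $\delta$.
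\begin{enumerate}
\item $c\delta^{-3/2}\le\Lambda(\delta)\le C\delta^{-3/2}$.
\item For each $\eta>0$ there is $c_\eta>0$ with $\Lambda((1+\eta)\delta)\le(1-c_\eta)\Lambda(\delta)$.
\item Let $R\ge1$ and $r=\lceil R\delta^{-1/2}\rceil$. Restricting \eqref{eq:Lambda} to sequences supported on $2r$ consecutive indices gives a supremum $\Lambda_r(\delta)\ge(1-CR^{-2})\Lambda(\delta)$.
\item Under {\rm (S)}, $\Lambda(\delta)=(1+o(1))\,3\tau^2/(16\sqrt a\,\delta^{3/2})$ as $\delta\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge1$ we have $t^{-2}\Lambda(\delta)\le\Lambda(t\delta)\le\Lambda(\delta)$, which gives monotonicity and continuity. The upper bound in part 1 follows from \eqref{eq:psi} and Lemma~\ref{lem:green}. The lower bound follows from \eqref{eq:test} with $r=\delta^{-1/2}$. In the rest of the proof $u$ is real and $\ip{u}{(\bT+\delta)u}=1$.

For part 2, put $s=\delta|u|^2$. Then $v(u)\le C|u|_\infty^2|u|^2\le C_1s\Lambda(\delta)$. The ratio in \eqref{eq:Lambda} at $(1+\eta)\delta$ is therefore at most $\Lambda(\delta)\min(1,C_1s)/(1+\eta s)^2$. Consider the cases $C_1s\le1/2$ and $C_1s>1/2$ separately.

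For part 3, apply Lemma~\ref{lem:ims} to $\bT+\delta$ and to $\bY$. This gives
\[
\sum_k\ip{\phi_ku}{(\bT+\delta)\phi_ku}\le1+CR^{-2},\qquad
\sqrt{v(u)}\le\sum_k\sqrt{v(\phi_ku)}+Cr^{-2}|u|_4^2 .
\]
Thus $\sqrt{\Lambda}\le(1+CR^{-2})\sqrt{\Lambda_r}+CR^{-2}\sqrt\Lambda$.

For part 4 we use the sharp inequality of \citet{Nagy41}, in the form
\begin{equation}\label{eq:nagy}
\int U^4\le\frac{3}{16\sqrt a\,\delta^{3/2}}\Big\{\int(aU'^2+\delta U^2)\Big\}^2,\qquad U\in H^1(\mathbb R),
\end{equation}
with equality for $U(x)={\rm sech}(x\sqrt{\delta/a})$. The lower bound follows from \eqref{eq:test} with $r=\delta^{-1/2}$, by letting $\varphi$ approach ${\rm sech}(x/\sqrt a)$.

For the upper bound, (S) gives $q(\theta)\ge c\theta^2$ on $[-\pi,\pi]$. So $|\nabla u|\le C$, and \eqref{eq:v} with Lemma~\ref{lem:green} gives $\sqrt{v(u)}=\tau|u|_4^2+O(\delta^{-1/4})$. Split $u=u^{\rm lo}+u^{\rm hi}$ at the frequency $\delta^{1/4}$. Then $|u^{\rm hi}|_4\le|u^{\rm hi}|\le C\delta^{-1/4}=o(\delta^{-3/8})$. Let $U$ be the band-limited interpolation of $u^{\rm lo}$. By Poisson summation, $|u^{\rm lo}|_4^4=\int U^4$. By Parseval's identity and $q(\theta)\sim a\theta^2$, we have $\int(aU'^2+\delta U^2)\le1+o(1)$. Now apply \eqref{eq:nagy}.
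\end{proof}

\subsection{A single window}

We will use the following expansion. If $Z$ is centered, $\|Z\|_{\psi_1}\le\kappa$ and $|\lambda|\kappa\le c$, then
\begin{equation}\label{eq:mgf}
\log\EE e^{\lambda Z}=\tfrac12\lambda^2\var Z+O(|\lambda|^3\kappa^3).
\end{equation}
Suppose that $Z_1,\ldots,Z_n$ are independent copies of a centered variable with variance one and bounded $\psi_1$ norm, whose law may depend on $n$. If $z\to\infty$ and $z=o(\sqrt n)$, then \eqref{eq:mgf} and the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ98} give
\begin{equation}\label{eq:mdp}
\PP\Big(n^{-1/2}\sum_tZ_t<-z\Big)=\exp\{-(1+o(1))z^2/2\}.
\end{equation}

\begin{lemma}\label{lem:window}
Fix $R\ge1$ and $\eta\in(0,1)$. For all sufficiently small $\delta$, all $n$, and all intervals with $|I|\le R\delta^{-1/2}$,
\[
\PP\{\gamma_1(\bH_I)\le-\delta\}\le C_{R,\eta}\exp\Big\{-\frac{(1-\eta)n}{2\Lambda(\delta)}\Big\}.
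\]
\end{lemma}
\begin{proof}
Write $\bA=\bT_I+\delta$, $\Lambda=\Lambda(\delta)$ and $\eta'=\eta/5$. It suffices to bound $\PP(\|\bX\|_2\ge1)$ for $\bX$ in \eqref{eq:X}. For a constant $M\ge1$, let $\bP$ be the spectral projection of $\bT_I$ onto $[0,M\delta]$, and let $\bP^\perp=\bI-\bP$. Lemma~\ref{lem:green} gives
\begin{gather*}
{\rm rank}\,\bP\le(M+1)\delta\,\tr\bA^{-1}\le CMR,\\
\tr(\bA^{-1}\bP^\perp)\le2\,\tr(\bT_I+M\delta)^{-1}\le CRM^{-1/2}\delta^{-1}.
\end{gather*}
We have $\|\bX-\bP\bX\bP\|_2\le2\|\bP^\perp\bX\|_\HS$. Lemma~\ref{lem:bern} applies to the latter norm, since
\[
\sum_{|i-j|\le m}[\bA^{-1}\bP^\perp]_{ii}[\bA^{-1}]_{jj}\le CRM^{-1/2}\delta^{-3/2}\le CRM^{-1/2}\Lambda .
\]
Choose $M=M(R,\eta)$ large, and then $\delta$ small, so that $\Lambda$ is large. We obtain
\[
\PP(\|\bX-\bP\bX\bP\|_2\ge\eta')\le Ce^{-n/\Lambda}.
\]

The unit sphere in the range of $\bP$ has an $\eta'/2$-net with at most $C_{R,\eta}$ points. If $\|\bP\bX\bP\|_2\ge1-\eta'$, some point $y$ of the net has $|\ip{y}{\bX y}|\ge t:=(1-\eta')^2$. Put $u=\bA^{-1/2}y$. Then $\ip{y}{\bX y}$ is the average of $n$ copies of $\ip{u}{\bY u}$. This variable has variance at most $\Lambda$, and $\psi_1$ norm at most $C\sqrt\Lambda$ by \eqref{eq:psi} and Lemmas~\ref{lem:green} and \ref{lem:Lambda}. Chernoff's bound and \eqref{eq:mgf} with $\lambda=\pm t/\Lambda$ give
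\[
\PP(|\ip{y}{\bX y}|\ge t)\le2\exp\Big\{-\frac n\Lambda\Big(\frac{t^2}2-C\Lambda^{-1/2}\Big)\Big\}.
\]
Since $t^2\ge1-4\eta'$, the claim follows for small $\delta$.
\end{proof}

\subsection{The threshold for PDness}

Recall that $\MC L=\log(p/n^{1/3})$. Under (H), Lemma~\ref{lem:Lambda} shows that for large $n$ the equation
\begin{equation}\label{eq:deltan}
2\Lambda(\delta_n)\,\MC L=n
\end{equation}
has a unique solution, and that $\delta_n\asymp(\MC L/n)^{2/3}$.

\begin{theorem}[Smallest eigenvalue]\label{thm:edge}
Assume {\rm (B1)--(B3)} and {\rm (H)}. Then $(g_0-\gh_1)/\delta_n\to1$ in probability. If {\rm (S)} also holds, then
\[
\delta_n=(1+o(1))\left(\frac{3\tau^2\MC L}{8\sqrt a\,n}\right)^{2/3}.
\]
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1/2)$ and a large $R$. For any $r\asymp\delta_n^{-1/2}$ we have $p/r\asymp e^{\MC L}\MC L^{1/3}=e^{(1+o(1))\MC L}$.

We first bound $\gh_1$ from below. Take $r=\lceil R\delta_n^{-1/2}\rceil$. On the event $\MC E$, Lemma~\ref{lem:ims} gives
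\[
\gh_1-g_0\ge\min_k\gamma_1(\bH_{I_k})-CR^{-2}\delta_n .
\]
By Lemma~\ref{lem:Lambda}, $n/\{2\Lambda((1+\eta)\delta_n)\}\ge\MC L/(1-c_\eta)$. Apply Lemma~\ref{lem:window} with $c_\eta/2$ in place of $\eta$, and take a union bound over the windows. With probability tending to one, every $\gamma_1(\bH_{I_k})$ exceeds $-(1+\eta)\delta_n$. For large $R$ this gives $\gh_1-g_0\ge-(1+2\eta)\delta_n$.

For the opposite bound, put $\delta=(1-\eta)\delta_n$ and $r=\lceil R\delta^{-1/2}\rceil$. Parts 2 and 3 of Lemma~\ref{lem:Lambda} provide, for large $R$, a constant $c'>0$ and a real $u$ supported on $2r$ consecutive indices with
\[
\ip{u}{(\bT+\delta)u}=1,\qquad (1+c')\Lambda(\delta_n)\le v(u)\le C\Lambda(\delta_n).
\]
The $\psi_1$ norm of $\ip{u}{\bY u}$ is at most $C\sqrt{v(u)}$. So \eqref{eq:mdp} applies with $z^2=n/v(u)\asymp\MC L$, and
\[
\PP\{\ip{u}{(\bH+\delta)u}<0\}=\PP\{\ip{u}{\bE u}<-1\}\ge\exp\Big\{-\frac{(1+o(1))\MC L}{1+c'}\Big\}.
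\]
The interval $[1,p]$ contains $e^{(1+o(1))\MC L}$ translates of $u$ whose supports are more than $m$ apart. The corresponding events are independent and equally likely, so one of them occurs with probability tending to one. Then $\gh_1-g_0<-(1-\eta)\delta_n$. The last assertion follows from part 4 of Lemma~\ref{lem:Lambda}.
\end{proof}

\begin{corollary}\label{cor:pd}
Assume {\rm (B1)--(B3)}.
\begin{enumerate}
\item Under {\rm (H)}, $\PP(\Sh\succ0)\to1$ if $\liminf g_0/\delta_n>1$, and $\PP(\Sh\succ0)\to0$ if $\limsup g_0/\delta_n<1$.
\item If $g_0=0$, then $\PP(\Sh\succ0)\to1$ if $p^3/n\to0$, and $\PP(\Sh\succ0)\to0$ if $p^3/n\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 is immediate. It also gives the second half of part 2, after passing to a principal submatrix for which (H) holds. For the first half let $I=[1,p]$. If $u$ is supported on $I$, Lemma~\ref{lem:green} gives $|u|^2\le C_1p\delta^{-1/2}\ip{u}{(\bT+\delta)u}$. With $\delta=(2C_1p)^{-2}$ this says that $\bT_I\succeq\delta\bI$. Hence $\|\bX\|_2<1/2$ implies $\Sh\succ0$. Apply Lemma~\ref{lem:bern} with $b^2=Cp^3$.
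\end{proof}

The weights may be negative. Replacing $w$ by $-w$ therefore gives the analogue of Theorem~\ref{thm:edge} for the largest eigenvalue, provided (B2) and (B3) hold at the maxima of $g$.

\section{The cost of PD modification}\label{sec:cost}

In this section $0\le\epsilon\le n^{-2/3}$ and $r=\lceil n^{1/3}\rceil$.

\subsection{A local FSPD estimator}

Theorem~\ref{thm:edge} shows that the amount of linear shrinkage is set by the worst window. A typical window needs less. We therefore shift each window separately and blend the shifts:
\begin{equation}\label{eq:loc}
\Sh^{\rm loc}=\Sh+{\rm diag}(D_j),\qquad
D_j=\sum_k\phi_k(j)^2\big\{\epsilon-\gamma_1(\Sh_{I_k})\big\}_++\rho_j(\Sh).
\end{equation}
No off-diagonal entry changes. The computation needs only the smallest eigenvalues of at most $p/r+2$ band matrices, each of order less than $2r$.

\begin{lemma}\label{lem:loc}
For every sample, $\gamma_1(\Sh^{\rm loc})\ge\epsilon$. If $g_0\ge0$, then $\EE\|\Sh^{\rm loc}-\Sh\|_{\rm F}^2\le Cn^{-4/3}$ for all $n$ and $p$.
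\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ims},
\[
\Sh^{\rm loc}\succeq\sum_k\phi_k\big[\Sh_{I_k}+\{\epsilon-\gamma_1(\Sh_{I_k})\}_+\big]\phi_k\succeq\epsilon\bI .
\]
Apply Lemma~\ref{lem:bern} to \eqref{eq:X} with $\delta=tr^{-2}$, so that we may take $b^2=Cn/t$. This gives
\begin{equation}\label{eq:tail}
\PP\{\gamma_1(\bH_{I_k})\le-tr^{-2}\}\le Ce^{-c\sqrt t},\qquad t\ge1 .
\end{equation}
Also $\EE\rho_j^2\le Cr^{-4}$. Hence $\EE D_j^2\le Cr^{-4}$ for every $j$.
\end{proof}

\subsection{The three distances}

\begin{theorem}[Distances to the three classes]\label{thm:dist}
Assume {\rm (B1)--(B3)}, {\rm (H)} and {\rm (U)}, and let $0\le\epsilon\le n^{-2/3}$. Then
\[
\Delta_0\asymp_pn^{-5/6},\qquad \Delta_1\asymp_pn^{-2/3},\qquad
\Delta_2=(1+o_p(1))\,\delta_n\Big(1-\frac{\sigma_0^2}{\sum_h\sigma_h^2}\Big)^{1/2}.
\]
The proportion of negative eigenvalues of $\Sh$ is $\asymp_pn^{-1/3}$.
\end{theorem}
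\begin{proof}
Under (U) we have $\Sh=\bH_{[1,p]}$.

\emph{Lower bounds for $\Delta_0$ and $\Delta_1$.}
Fix a smooth $\varphi\not\equiv0$ supported in $(0,1)$ with $|\varphi|\le1$, and let $u_j=e^{\ii\theta_0j}\varphi(j/r)$. By \eqref{eq:test}, $r\ip{u}{\bT u}\le C$ and $r\ip{u}{\bE u}$ has variance of order one. By \eqref{eq:psi} and the Berry--Esseen theorem,
\[
\PP\{\ip{u}{\bH u}\le-1/r\}\ge c
\]
for large $n$. Consider the translates of $u$ by multiples of $r+m+1$ that fit in $[1,p]$, and call a translate good if it satisfies this event. The events are independent. So with probability tending to one there are $J\ge cp/r$ good translates $u^{(1)},\ldots,u^{(J)}$.

These vectors are mutually orthogonal, also with respect to the form of $\Sh$, and $|u^{(l)}|^2\le r$. Thus $\Sh$ has at least $J$ eigenvalues at or below $-r^{-2}$. It follows that
\[
\Delta_0^2=\frac1p\sum_i(\epsilon-\gh_i)_+^2\ge cr^{-5}.
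\]
Next, ${\bf Z}={\rm Re}\sum_lu^{(l)}u^{(l)*}$ is positive semidefinite and its entries are bounded by one. If $\Sg^*\in\MC S_1$, then $\tr({\bf Z}\Sg^*)\ge0$ and $\Sg^*-\Sh$ has bandwidth at most $m$. Therefore
\[
\frac Jr\le\tr\{{\bf Z}(\Sg^*-\Sh)\}\le\sqrt{(2m+1)p}\;\|\Sg^*-\Sh\|_\HS ,
\]
which gives $\Delta_1\ge cr^{-2}$.

\emph{Upper bounds for $\Delta_0$ and $\Delta_1$.}
Lemma~\ref{lem:loc} gives $\Delta_1=O_p(n^{-2/3})$. For $\Delta_0$, choose $\beta=C_1r^{-2}$ so that $\epsilon+\rho_j(\Sh)\le\beta$ for all $j$ on the event $\MC E$. Let $\bN_k\succeq0$ be the negative part of $\bH_{I_k}-\beta$, and put $\bN=\sum_k\phi_k\bN_k\phi_k$. By Lemma~\ref{lem:ims}, $\Sh+\bN\succeq\epsilon\bI$ on $\MC E$.

Let $\bA=\bT_{I_k}+\beta$, and let $\bX$ be as in \eqref{eq:X} with $\delta=\beta$. Since $\bH_{I_k}-\beta=\bA+(\bE_{I_k}-2\beta)$, the rank of $\bN_k$ equals the number of eigenvalues of $\bX-2\beta\bA^{-1}$ below $-1$. Hence
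\[
{\rm rank}\,\bN_k\le2\|\bX\|_\HS^2+8\beta^2\tr\bA^{-2}\le2\|\bX\|_\HS^2+8\beta\,\tr\bA^{-1}\le2\|\bX\|_\HS^2+C .
\]
By Lemma~\ref{lem:bern}, this rank has a bounded second moment. By \eqref{eq:tail}, $\EE\|\bN_k\|_2^4\le Cr^{-8}$. The Cauchy--Schwarz inequality gives $\EE\|\bN_k\|_\HS^2\le Cr^{-4}$. Windows whose indices have the same parity are disjoint, so $\EE\|\bN\|_{\rm F}^2\le Cr^{-5}$. This bounds $\Delta_0$. Moreover $\EE\,{\rm rank}\,\bN\le Cp/r$, which bounds the number of negative eigenvalues.

\emph{The distance $\Delta_2$.}
This step is the calculation in Lemma 3 of \citet{Choi16}. With probability tending to one, $\gh_1<\epsilon$. Put $\bM=\Sh-\gh_1$. A member of $\MC S_2$ with smallest eigenvalue $\epsilon'\ge\epsilon$ differs from $\Sh$ by $(\epsilon'-\gh_1)(\bI-t\bM)$, where $t=(1-\alpha)/(\epsilon'-\gh_1)$. The minimum of $\|\bI-t\bM\|_{\rm F}^2$ over $t$ is
\[
1-\frac{(p^{-1}\tr\bM)^2}{\|\bM\|_{\rm F}^2}\ \longrightarrow\ 1-\frac{\sigma_0^2}{\sum_h\sigma_h^2}>0
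\]
in probability. The minimizing $t$ has a finite positive limit, so it corresponds to an admissible $\alpha$ when $\epsilon'=\epsilon$. Finally, $\epsilon-\gh_1=(1+o_p(1))\delta_n$ by Theorem~\ref{thm:edge}, because $\epsilon=o(\delta_n)$.
\end{proof}

Thus each restriction has an unbounded relative cost. Keeping the support multiplies the distance by a factor of order $n^{1/6}$. Insisting on a single global shrinkage multiplies it by a further factor of order $\MC L^{2/3}$.

\subsection{Statistical properties}

Let ${\bf \Phi}$ be an FSPD estimator, that is, an element of the closure of $\MC S_2$ with $\|{\bf \Phi}-\Sh\|_2=(\epsilon-\gh_1)_+$. This includes the plain shift $\Sh+(\epsilon-\gh_1)_+\bI$.

\begin{theorem}\label{thm:risk}
Under the assumptions of Theorem~\ref{thm:dist}, the following hold.
\begin{enumerate}
\item $\|{\bf \Phi}-\Sg\|_2/\|\Sh-\Sg\|_2\to1$ in probability.
\item The ratio $\|{\bf \Phi}-\Sg\|_{\rm F}/\|\Sh-\Sg\|_{\rm F}$ tends to one in probability if $\log p=o(n^{1/4})$. It is $O_p(1)$ if and only if $\log p=O(n^{1/4})$.
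\item If $\log p/n^{1/4}\to\infty$, then $\inf_{\Sg^*\in\MC S_2}\|\Sg^*-\Sg\|_{\rm F}/\|\Sh-\Sg\|_{\rm F}\to\infty$ in probability.
\item $\|\Sh^{\rm loc}-\Sg\|/\|\Sh-\Sg\|\to1$ in probability, in both the spectral and the Frobenius norm.
\end{enumerate}
\end{theorem}
\begin{proof}
By (B3), $\var Y_{0h}\ge c$ for some $|h|\le m$. The quantity $n\|\Sh-\Sg\|_{\rm F}^2$ is an average of $p$ finitely dependent variables with bounded second moments, and its mean is bounded above and below. So $\|\Sh-\Sg\|_{\rm F}\asymp_pn^{-1/2}$. Apply \eqref{eq:mdp} with $z^2=\log p$ to $cp$ independent entries on the $h$-th diagonal. This shows that $\|\Sh-\Sg\|_2\ge c(\log p/n)^{1/2}$ with probability tending to one.

In either norm, $\|{\bf \Phi}-\Sh\|\le(1+o_p(1))\delta_n$. Part 1 follows because $\delta_n=o((\log p/n)^{1/2})$. Next, $\sqrt n\,\delta_n\asymp(\MC L/n^{1/4})^{2/3}$, which gives the upper bounds in part 2. Every $\Sg^*$ in the closure of $\MC S_2$ satisfies $\|\Sg^*-\Sg\|_{\rm F}\ge\Delta_2-\|\Sh-\Sg\|_{\rm F}$. With Theorem~\ref{thm:dist} this proves part 3 and, along a subsequence, the necessity in part 2.

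The Frobenius statement in part 4 follows from Lemma~\ref{lem:loc}. For the spectral norm, interlacing gives $\max_jD_j\le(\epsilon-\gh_1)_++Cr^{-2}$ on $\MC E$, and this is $O_p(\delta_n)$.
\end{proof}

Part 2 gives, for this model, the exact range in which the conclusion of Theorem 3 of \citet{Choi16} holds. In particular, their assumption (A2) must fail when $\log p\gg n^{1/4}$, although $\Sh$ is consistent in both norms.

\section{Limit laws}\label{sec:limit}

\subsection{The limiting operator}

Let $B$ be a two-sided standard Brownian motion. On a bounded real interval $J$, consider the Dirichlet operator $-d^2/dx^2+B'$ defined by the form
\[
\MC Q(U)=\int U'^2+\int U^2dB,\qquad U\in H_0^1(J),
\]
where $\int U^2dF$ means $-\int(U^2)'F$. Its spectrum is discrete and is given by the min--max principle. Write $\lambda_i(J)$ for the eigenvalues and $\MC N_J(\lambda)$ for the number of them that are at most $\lambda$. We use two known results as $L\to\infty$.

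First, $\MC N_{[0,L]}(\lambda)/L\to N(\lambda)$ almost surely \citep{FL60,FN77}, where
\[
\frac1{N(\lambda)}=\sqrt{2\pi}\int_0^\infty t^{-1/2}\exp\Big(-\frac{t^3}6-2\lambda t\Big)dt .
\]
Second, define $b_L$ by $N(-b_L)=1/L$. Since $N(-b)\sim\pi^{-1}\sqrt b\,\exp(-\frac83b^{3/2})$ as $b\to\infty$, we have $b_L\sim(\frac38\log L)^{2/3}$. Then
\begin{equation}\label{eq:mckean}
\PP\big\{4\sqrt{b_L}\,\big(\lambda_1([0,L])+b_L\big)>x\big\}\to\exp(-e^x)
\end{equation}
for every real $x$ \citep{McKean94,DL20}.

Under (S), define the scales
\[
\ell=(a^2n/\tau^2)^{1/3},\qquad \omega=a\ell^{-2},\qquad L=p/\ell .
\]
For functions, $\|U\|$ is the $L^2$ norm and $\|U\|_{H^1}^2=\|U\|^2+\|U'\|^2$.

\subsection{The coupling}

In this subsection we assume (S) with $\theta_0=0$, $\liminf L>0$ and $\log p=n^{o(1)}$. Note that then $\log p\ge c\log n$.

\begin{lemma}\label{lem:form}
The data and $B$ can be defined on one probability space so that the following holds with probability tending to one. Let $U\in H_0^1([-1,L+1])$ and $y_j=\ell^{-1/2}U(j/\ell)$. Let $u$ be real and supported on $[1,p]$, with $|u-y|\le C\ell^{-1}\|U'\|$. Then, uniformly in $U$ and $u$,
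\begin{gather}
\Big||u|^2-\|U\|^2\Big|+\Big|\omega^{-1}\ip{u}{\bE u}-\int U^2dB\Big|\le\ell^{-1/4+o(1)}\|U\|_{H^1}^2,\label{eq:form}\\
\|U\|_{H^1}^2\le2\MC Q(U)+\ell^{o(1)}\|U\|^2.\label{eq:coer}
\end{gather}
\end{lemma}
\begin{proof}
Put $\xi_j=\sqrt n\,\tau^{-1}\sum_hE_{j,j+h}$. This sequence is stationary and $3m$-dependent, with long-run variance one. By Lemma~\ref{lem:bern}, a sum of $s$ of its terms has $\psi_1$ norm at most $C\sqrt s$. Let $B_n$ be the step function with jumps $\ell^{-1/2}\xi_j$ at the points $j/\ell$. We first construct $B$ so that, with probability tending to one,
\begin{equation}\label{eq:osc}
B_n-B\mbox{ oscillates by at most }C\ell^{-1/4}\log p\mbox{ on every unit interval in }[-2,L+3].
\end{equation}

Cut the indices into blocks of length $\nu=\lceil\sqrt\ell\rceil$, and call the last $3m$ indices of a block its gap. The block sums $Z_i$, taken without the gaps, are independent. They have variance $\nu+O(1)$ and $\psi_1$ norm at most $C\sqrt\nu$. We use the theorem of \citet{Sakh84}: if independent centered $Z_i$ satisfy $\lambda\EE|Z_i|^3e^{\lambda|Z_i|}\le\EE Z_i^2$, they can be coupled with independent centered normal variables $G_i$ of the same variances so that
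\[
\EE\exp\Big(c\lambda\max_k\Big|\sum_{i\le k}(Z_i-G_i)\Big|\Big)\le1+\lambda\Big(\sum_i\EE Z_i^2\Big)^{1/2}.
\]
With $\lambda=c\nu^{-1/2}$, the maximum is at most $C\sqrt\nu\log p$ with probability tending to one. Rescale the $G_i$ to have variance $\nu$, and take them as the increments over the blocks of a Brownian motion $W$.

Consider any stretch of at most $\ell$ indices. By a union bound, with probability tending to one the following hold for all such stretches. The rescaling changes the sum by at most $C\nu^{-1}\sqrt{\ell\log p}$. The gaps contribute at most $C\sqrt{\ell/\nu}\,\log p$. The two incomplete blocks contribute at most $C\sqrt\nu\log p$, to either process. So \eqref{eq:osc} holds for $B(x)=\ell^{-1/2}\{W(\ell x)-W(0)\}$.

Next, if $F$ oscillates by at most $s$ on unit intervals, then
\begin{equation}\label{eq:parts}
\Big|\int U^2dF\Big|\le s\int(U^2+2|UU'|).
\end{equation}
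Indeed, let $\bar F$ interpolate $F$ linearly at the integers. Then $|\bar F'|\le s$, $|F-\bar F|\le s$, and $\int U^2dF=\int U^2\bar F'-\int(U^2)'(F-\bar F)$. With probability tending to one, \eqref{eq:parts} applies to $B$ with $s=C\sqrt{\log p}$. This gives \eqref{eq:coer}. Applied to $F(x)=\lfloor\ell x\rfloor/\ell-x$, it gives $|y|^2=\|U\|^2+O(\ell^{-1}\|U\|_{H^1}^2)$. The bound on $|u-y|$ then controls the first term of \eqref{eq:form}.

Finally, with probability tending to one all the relevant entries of $\omega^{-1}\bE$ are at most $C\ell^2(\log p/n)^{1/2}=\ell^{1/2+o(1)}$ in absolute value. Replacing $u$ by $y$ therefore changes $\omega^{-1}\ip{u}{\bE u}$ by at most $\ell^{-1/2+o(1)}\|U\|_{H^1}^2$. Since $|\nabla y|\le\ell^{-1}\|U'\|$ and $\tau/(\sqrt n\,\omega\ell)=\ell^{-1/2}$, the identity \eqref{eq:ident} gives
\[
\omega^{-1}\ip{y}{\bE y}=\int U^2dB_n+O(\ell^{-3/2+o(1)}\|U'\|^2).
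\]
Apply \eqref{eq:parts} to $B_n-B$ and use \eqref{eq:osc}.
\end{proof}

\begin{theorem}[Coupling of the spectra]\label{thm:couple}
Assume {\rm (B1)--(B3)}, {\rm (S)}, $\liminf L>0$ and $\log p=n^{o(1)}$. Put $\zeta=\ell^{-1/8}$. There is a coupling under which, with probability tending to one, simultaneously for all $|\lambda|\le\ell^{1/20}$,
\[
\MC N_{[\zeta,L-\zeta]}(\lambda-\zeta)\ \le\ \#\{i:\gh_i\le g_0+\omega\lambda\}\ \le\ \MC N_{[-\zeta,L+\zeta]}(\lambda+\zeta).
\]
\end{theorem}
\begin{proof}
By the Fej\'er--Riesz theorem, $q(\theta)=a|1-e^{\ii\theta}|^2|\chi(e^{\ii\theta})|^2$, where $\chi$ is a real polynomial of degree less than $m$, with $\chi(1)=1$ and no zero on the unit circle. Identifying $\chi$ with its coefficient sequence, we have
\[
\omega^{-1}\ip{u}{\bT u}=\ell^2|\nabla(\chi*u)|^2 .
\]
We also use that $|\kappa*y-y|\le|\nabla y|\sum_h|h\kappa_h|$ whenever $\sum_h\kappa_h=1$. Work on the event of Lemma~\ref{lem:form}, and write
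\[
G(U)=\MC Q(U)-\lambda\|U\|^2,\qquad G_n(u)=\omega^{-1}\ip{u}{\bH u}-\lambda|u|^2 .
\]
By \eqref{eq:coer},
\begin{equation}\label{eq:coer2}
\|U\|_{H^1}^2\le2G(U)+\ell^{1/20+o(1)}\|U\|^2 .
\end{equation}

For the upper bound, take $u$ supported on $[1,p]$ and put $y=\chi*u$. Let $U$ be the piecewise linear function with $U(j/\ell)=\sqrt\ell\,y_j$. The map $u\mapsto U$ is linear and injective, with values in $H_0^1([-\zeta,L+\zeta])$. We have $\omega^{-1}\ip{u}{\bT u}=\|U'\|^2$. Since $|\chi|$ is bounded below on the circle, $|u-y|\le C|\nabla u|\le C|\nabla y|=C\ell^{-1}\|U'\|$. So \eqref{eq:form} gives
\[
G(U)\le G_n(u)+\ell^{-1/5+o(1)}\|U\|_{H^1}^2 .
\]
If $G_n(u)\le0$, this and \eqref{eq:coer2} give $G(U)\le\ell^{-3/20+o(1)}\|U\|^2\le\zeta\|U\|^2$. The min--max principle yields the upper bound.

For the lower bound, note that the Fourier coefficients of $1/\chi(e^{\ii\theta})$ decay exponentially. Truncate them to $|h|\le\zeta\ell-1$ and normalize their sum to one. The resulting sequence $\kappa$ satisfies $\sum_h|h\kappa_h|\le C$, and $\chi*\kappa$ has $\ell^1$ norm $1+o(\ell^{-1})$. Given $U\in H_0^1([\zeta,L-\zeta])$, put $y_j=\ell^{-1/2}U(j/\ell)$ and $u=\kappa*y$. Then $u$ is supported on $[1,p]$, and
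\[
|u-y|\le C\ell^{-1}\|U'\|,\qquad \omega^{-1}\ip{u}{\bT u}\le(1+\ell^{-1})\|U'\|^2 .
\]
So $G_n(u)\le G(U)+\ell^{-1/5+o(1)}\|U\|_{H^1}^2$. If $U\ne0$ and $G(U)\le-\zeta\|U\|^2$, then \eqref{eq:coer2} gives $G_n(u)<0$. Hence $U\mapsto u$ is injective on the span of the eigenfunctions with eigenvalues at most $\lambda-\zeta$, and $G_n$ is negative definite on the image. The min--max principle completes the proof.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:laws}
Assume the conditions of Theorem~\ref{thm:couple}.
\begin{enumerate}
\item If $L\to L_0\in(0,\infty)$, then for fixed $k$ the vector $\omega^{-1}(\gh_i-g_0)_{i\le k}$ converges in distribution to $(\lambda_i([0,L_0]))_{i\le k}$. If $g_0=0$, then
\[
\PP(\Sh\succ0)\to\PP\{\lambda_1([0,L_0])>0\}\in(0,1).
\]
\item If $L\to\infty$, then for every real $x$,
\[
\PP\Big\{4\sqrt{b_L}\Big(\frac{\gh_1-g_0}{\omega}+b_L\Big)>x\Big\}\to\exp(-e^x).
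\]
\item If $L\to\infty$, then $L^{-1}\#\{i:\gh_i\le g_0+\omega\lambda\}\to N(\lambda)$ in probability for every $\lambda$. If $g_0=0$, the proportion of negative eigenvalues is $(1+o_p(1))N(0)/\ell$, where
\[
N(0)=\frac{3}{\sqrt{2\pi}\,6^{1/6}\,\Gamma(1/6)}\approx0.16 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The law of the spectrum on an interval depends only on its length. By Brownian scaling, the spectrum on $[0,L]$ has the law of the spectrum of $L^{-2}(-d^2/dx^2+L^{3/2}B')$ on $[0,1]$. By \eqref{eq:parts} and the min--max principle, these eigenvalues are continuous in $L$. So the two sides of Theorem~\ref{thm:couple} have the same limit in part 1. Write $B$ on $[0,L_0]$ as a Brownian bridge plus $xZ$, with $Z$ an independent normal variable. Then $\lambda_1$ is a function of the bridge plus $Z$, so it has a positive density. This gives the second claim of part 1.

For part 2, we have $b_L=n^{o(1)}$ and hence $\zeta\sqrt{b_L}\to0$. The asymptotics of $N$ give $b_{L\pm2\zeta}-b_L=o(b_L^{-1/2})$. Apply \eqref{eq:mckean} to both sides of Theorem~\ref{thm:couple}. Part 3 follows in the same way from the continuity of $N$.
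\end{proof}

\section{Two examples}\label{sec:examples}

\subsection{Differenced noise}

Let $x_j=z_j-z_{j-1}$, where the $z_j$ are independent, identically distributed, centered and sub-Gaussian with variance one. Band at any fixed width $k\ge1$. Then $q(\theta)=2-2\cos\theta$ and $a=1$. Up to boundary terms,
\[
\sum_jV_j=2\sum_jz_jz_{j+k}-2\sum_jz_jz_{j+k+1}.
\]
So $\tau^2=8$, whatever the bandwidth and the law of $z_j$. Under (H),
\[
\gh_1=-(1+o_p(1))\,(3\MC L/n)^{2/3}.
\]
If also $\log p=n^{o(1)}$, the proportion of negative eigenvalues is asymptotic to $2N(0)n^{-1/3}\approx0.32\,n^{-1/3}$, and it does not depend on $p$ to first order.

Now add independent Gaussian white noise of variance $\eta\to0$. Then $g_0=\eta$ and $\tau^2\to8$, and the condition number of the spectral density is $\kappa=\max f/\min f\sim4/\eta$. By Corollary~\ref{cor:pd}, under (H) the sharp threshold for PDness is
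\[
n=\tfrac38\,\kappa^{3/2}\log(p/n^{1/3}).
\]
The argument through Weyl's inequality requires $n$ of order $\kappa^2\log p$.

\subsection{The linearly tapered Toeplitz matrix}

The matrix ${\bf M}_1$ of \citet{Choi16} has $\sigma_h=(1-|h|/10)_+$, and therefore
\[
f(\theta)=\frac{\sin^2(5\theta)}{10\sin^2(\theta/2)} .
\]
This density has nine double zeros. For Gaussian data, (B1)--(B3) and (U) hold for banding at any fixed width $k\ge9$. So Theorems~\ref{thm:edge}--\ref{thm:risk} apply, and they also apply to hard thresholding at the level described in Section~\ref{sec:model}. Under (H), for $\epsilon\le n^{-2/3}$,
\[
\Delta_2=(1+o_p(1))\sqrt{57/67}\;\delta_n,\qquad \Delta_2/\Delta_0\asymp_pn^{1/6}\MC L^{2/3}.
\]
For Gaussian data the sample covariance matrix is PD as soon as $n\ge p$. Setting to zero exactly those entries that vanish in the population moves the threshold to $n\asymp p^3$.

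\section{Concluding remarks}\label{sec:concluding}

Under (B1)--(B3), (H) and (U), the three PD modifications respond to different features of the sampling noise. The unrestricted projection corrects a proportion of order $n^{-1/3}$ of the eigenvalues. A correction with fixed support must pay the depth of a typical window across the whole band. Linear shrinkage pays the depth of the worst window everywhere. The last cost is negligible against the estimation error until $\log p$ reaches $n^{1/4}$, and the local estimator \eqref{eq:loc} removes that restriction.

Several cases are not covered. The bandwidth and the dependence range are fixed, and minima of order higher than two are excluded. When there are several minima, $\delta_n$ is determined by \eqref{eq:Lambda} and \eqref{eq:deltan}, but we have neither a closed form nor a limit law. The distances $\Delta_0$ and $\Delta_1$ are determined only up to constant factors. Finally, the experiments of \citet{Choi16} on these distances use cross-validated soft thresholding. That estimator has a bias of the order of its threshold, and our theorems do not apply to it.

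\begin{thebibliography}{}

\bibitem[Anderson and Zeitouni, 2008]{AZ08}
Anderson, G.W. and Zeitouni, O. (2008).
A CLT for regularized sample covariance matrices.
{\em The Annals of Statistics}, {\bf 36}, 2553--2576.

\bibitem[Bickel and Levina, 2008a]{BL08a}
Bickel, P. and Levina, E. (2008a).
Covariance regularization by thresholding.
{\em The Annals of Statistics}, {\bf 36}, 2577--2604.

\bibitem[Bickel and Levina, 2008b]{BL08b}
Bickel, P. and Levina, E. (2008b).
Regularized estimation of large covariance matrices.
{\em The Annals of Statistics}, {\bf 36}, 199--227.

\bibitem[Bien et~al., 2016]{BBX16}
Bien, J., Bunea, F., and Xiao, L. (2016).
Convex banding of the covariance matrix.
{\em Journal of the American Statistical Association}, {\bf 111}, 834--845.

\bibitem[Cai et~al., 2010]{CZZ10}
Cai, T., Zhang, C.H., and Zhou, H. (2010).
Optimal rates of convergence for covariance matrix estimation.
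{\em The Annals of Statistics}, {\bf 38}, 2118--2144.

\bibitem[Chen, 2014]{Chen14}
Chen, X. (2014).
Quenched asymptotics for Brownian motion in generalized Gaussian potential.
{\em The Annals of Probability}, {\bf 42}, 576--622.

\bibitem[Choi et~al., 2016]{Choi16}
Choi, Y.-G., Lim, J., Roy, A., and Park, J. (2016).
Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage.
arXiv:1606.03814.

\bibitem[Cycon et~al., 1987]{CFKS87}
Cycon, H.L., Froese, R.G., Kirsch, W., and Simon, B. (1987).
{\em Schr\"odinger Operators}. Springer, Berlin.

\bibitem[Damase and Pascoe, 2026]{DP26}
Damase, S.S. and Pascoe, J.E. (2026).
On positive definite thresholding of correlation matrices.
arXiv:2603.11040.

\bibitem[Dembo and Zeitouni, 1998]{DZ98}
Dembo, A. and Zeitouni, O. (1998).
{\em Large Deviations Techniques and Applications} (2nd edition). Springer, New York.

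\bibitem[Derrida and Gardner, 1984]{DG84}
Derrida, B. and Gardner, E. (1984).
Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions.
{\em Journal de Physique}, {\bf 45}, 1283--1295.

\bibitem[Dumaz and Labb\'e, 2020]{DL20}
Dumaz, L. and Labb\'e, C. (2020).
Localization of the continuous Anderson Hamiltonian in 1-d.
{\em Probability Theory and Related Fields}, {\bf 176}, 353--419.

\bibitem[Frisch and Lloyd, 1960]{FL60}
Frisch, H.L. and Lloyd, S.P. (1960).
Electron levels in a one-dimensional random lattice.
{\em Physical Review}, {\bf 120}, 1175--1189.

\bibitem[Fukushima and Nakao, 1977]{FN77}
Fukushima, M. and Nakao, S. (1977).
On spectra of the Schr\"odinger operator with a white Gaussian noise potential.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, {\bf 37}, 267--274.

\bibitem[Guillot and Rajaratnam, 2012]{GR12}
Guillot, D. and Rajaratnam, B. (2012).
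Retaining positive definiteness in thresholded matrices.
{\em Linear Algebra and its Applications}, {\bf 436}, 4143--4160.

\bibitem[Halperin and Lax, 1966]{HL66}
Halperin, B.I. and Lax, M. (1966).
Impurity-band tails in the high-density limit. I. Minimum counting methods.
{\em Physical Review}, {\bf 148}, 722--740.

\bibitem[Liu et~al., 2014]{Liu14}
Liu, H., Wang, L., and Zhao, T. (2014).
Sparse covariance matrix estimation with eigenvalue constraints.
{\em Journal of Computational and Graphical Statistics}, {\bf 23}, 439--459.

\bibitem[McKean, 1994]{McKean94}
McKean, H.P. (1994).
A limit law for the ground state of Hill's equation.
{\em Journal of Statistical Physics}, {\bf 74}, 1227--1232.

\bibitem[Pinelis, 1994]{Pinelis94}
Pinelis, I. (1994).
Optimum bounds for the distributions of martingales in Banach spaces.
{\em The Annals of Probability}, {\bf 22}, 1679--1706.

\bibitem[Ram\'irez et~al., 2011]{RRV11}
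Ram\'irez, J., Rider, B., and Vir\'ag, B. (2011).
Beta ensembles, stochastic Airy spectrum, and a diffusion.
{\em Journal of the American Mathematical Society}, {\bf 24}, 919--944.

\bibitem[Rothman, 2012]{Rothman12}
Rothman, A.J. (2012).
Positive definite estimators of large covariance matrices.
{\em Biometrika}, {\bf 99}, 733--740.

\bibitem[Sadel and Schulz-Baldes, 2007]{SS07}
Sadel, C. and Schulz-Baldes, H. (2007).
Scaling diagram for the localization length at a band edge.
{\em Annales Henri Poincar\'e}, {\bf 8}, 1595--1621.

\bibitem[Sakhanenko, 1984]{Sakh84}
Sakhanenko, A.I. (1984).
Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian).
{\em Trudy Instituta Matematiki, Novosibirsk}, {\bf 3}, 4--49.

\bibitem[Sz.-Nagy, 1941]{Nagy41}
Sz.-Nagy, B. (1941).
\"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung.
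{\em Acta Scientiarum Mathematicarum (Szeged)}, {\bf 10}, 64--74.

\bibitem[Xue et~al., 2012]{Xue12}
Xue, L., Ma, S., and Zou, H. (2012).
Positive-definite $\ell_1$-penalized estimation of large covariance matrices.
{\em Journal of the American Statistical Association}, {\bf 107}, 1480--1491.

\end{thebibliography}
\end{document}
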